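# Why Does the Efficiency of Kriging Tend to $1-r^2/2$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bivariate exponential model whose auxiliary variable is sampled twice as densely as the primary one, the efficiency of kriging relative to cokriging tends to $1-r^2/2$, where $r$ is the correlation between the two variables. We prove this theorem of Zhang and Cai by writing down the two prediction errors and checking them with one identity for the exponential function. The proof gives the efficiency exactly at every sample size. It uses no Markov property, matrix inverse or linear system.

*Key words and phrases:* Cokriging, exponential covariance, infill asymptotics, relative efficiency.

---

In their discussion of the review by Genton and Kleiber (2015), Zhang and Cai (2015) asked why cokriging often gains so little over kriging. They gave three results for bivariate Gaussian models with proportional covariance functions:

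- Different Matérn parameters can define equivalent measures.
- Nothing is gained when every auxiliary site is also a primary site.
- In the exponential model on the line, an auxiliary grid twice as fine as the primary grid gives kriging the limiting efficiency $1-r^2/2$.

The third is their main theorem, and the purpose of this note is to give it a short, self-contained proof. It is stated in (3) below. We first give brief arguments for the other two results, neither of which is used in proving the third.

The original proof of the main theorem starts from a Markov lemma of Du, Zhang and Mandrekar (2009). It introduces a residual at every odd site and conditions repeatedly to show that only six observations matter. The six weights are then found from linear equations, and the resulting variance is computed and expanded. Zhang and Cai remark that their predictor could also be verified by orthogonality, but they do not carry this out. We follow that suggestion, with the error arranged so that the weights never have to be solved for.

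The arrangement rests on a classical idea, which is to subtract from the primary variable its regression on the auxiliary one. This is the residual model of geostatistics (Rivoirard, 2001) and the autoregressive model of Kennedy and O'Hagan (2000), whose interpolation error was studied by Zaytsev and Burnaev (2016). The closest general result is the recursive formula for the cokriging variance under nested designs (Le Gratiet, 2012, Proposition 1). For $|r|<1$, the theorem can be deduced by combining that formula with the kriging variance of the exponential model (e.g., Dasgupta, Mukhopadhyay and Keith, 2022, Lemma 5.1). The work then lies in those two results, both of which evaluate expressions in inverse covariance matrices. We need neither of them. For comparisons of the two predictors under more general designs, see Chen, Fan and Wang (2026) and Lim and Wu (2022); we know the latter only at second hand.

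We begin with the equivalence of measures. Let $\rho_\alpha$ be the Matérn correlation function with scale parameter $\alpha$ and a fixed smoothness $\nu$, so that $\rho_\alpha(\mathbf h)$ is proportional to $(\alpha|\mathbf h|)^\nu K_\nu(\alpha|\mathbf h|)$. Let $T\subset\mathbb R^d$ be bounded, with $d\le3$. For $k=1,2$, let $P_k$ be the law on $T$ of the centered bivariate Gaussian process with covariance function $V_k\rho_{\alpha_k}$, where $V_k=(\sigma_{ij,k})$ has positive diagonal entries and correlation coefficient $r_k$. The claim is that $P_1$ and $P_2$ are equivalent if

$$
\sigma_{ii,1}\alpha_1^{2\nu}=\sigma_{ii,2}\alpha_2^{2\nu}\quad(i=1,2),\qquad r_1=r_2. \tag{1}
$$

Here $\sigma_{ii,k}$ is the variance, which is written $\sigma_{ii,k}^2$ in the original condition. Velandia et al. (2017) treat necessity in the exponential case on the line, and Bachoc et al. (2022) treat more general models.

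Like Zhang and Cai, we use the univariate theorem of Zhang (2004): two centered Gaussian laws on $T$ with covariance functions $v_k\rho_{\alpha_k}$, $v_k>0$, are equivalent if $v_1\alpha_1^{2\nu}=v_2\alpha_2^{2\nu}$. Condition (1) says that $V_2=cV_1$, with $c=(\alpha_1/\alpha_2)^{2\nu}$. The univariate laws $Q_1$ and $Q_2$ with covariance functions $\rho_{\alpha_1}$ and $c\rho_{\alpha_2}$ are equivalent by that theorem. Comparing covariances shows that $P_k$ is the image of $Q_k\times Q_k$ under the map $\mathbf X(\cdot)\mapsto V_1^{1/2}\mathbf X(\cdot)$, which does not depend on $k$. Finite products and images under a common map preserve equivalence, so the claim follows. This replaces the Karhunen–Loève expansion and the summability criterion of the original argument.

We turn to prediction. From now on, $(Y_1,Y_2)$ is a centered Gaussian process with

$$
\operatorname{Cov}\bigl(Y_i(s),Y_j(t)\bigr)=\sigma_{ij}e^{-\alpha|s-t|},\qquad i,j=1,2, \tag{2}
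$$

where $\alpha,\sigma_{11},\sigma_{22}>0$ and $r=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}\in[-1,1]$.

The only general fact we need is the orthogonality principle. Suppose that $L$ is a linear combination of the observations and that $\varepsilon=Y_1(0)-L$ is uncorrelated with each observation. By Gaussianity, $\varepsilon$ is independent of the observations, so $L$ is the conditional expectation of $Y_1(0)$. Moreover, $E\varepsilon^2=\operatorname{Cov}(\varepsilon,Y_1(0))$, because $\operatorname{Cov}(\varepsilon,L)=0$.

The second result, classically known as autokrigeability (Wackernagel, 2003), follows at once. The kriging error $\varepsilon$ is a linear combination of values of $Y_1$, so (2) gives

$$
\operatorname{Cov}\bigl(\varepsilon,Y_2(t)\bigr)=(\sigma_{12}/\sigma_{11})\operatorname{Cov}\bigl(\varepsilon,Y_1(t)\bigr).
$$

This vanishes wherever $Y_1$ is observed. Observing $Y_2$ at any of those sites therefore leaves the predictor unchanged.

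For the main theorem, take model (2) on the real line and let $n\ge2$ be even. The variables $Y_1$ and $Y_2$ are observed, respectively, on

$$
O_1=\{\pm2/n,\pm4/n,\ldots,\pm1\}\qquad\text{and}\qquad O=\{\pm1/n,\pm2/n,\ldots,\pm1\}.
$$

The kriging and cokriging predictors are

$$
\begin{aligned}
\hat Y_1(0)&=E\bigl(Y_1(0)\mid Y_1(s),\,s\in O_1\bigr),\\
\tilde Y_1(0)&=E\bigl(Y_1(0)\mid Y_1(s),\,s\in O_1;\ Y_2(t),\,t\in O\bigr).
\end{aligned}
$$

*For every even $n\ge2$, every $\alpha>0$ and every $r\in[-1,1]$,*

$$
\frac{E\bigl(Y_1(0)-\tilde Y_1(0)\bigr)^2}{E\bigl(Y_1(0)-\hat Y_1(0)\bigr)^2}
=1-\frac{r^2}{2}+\frac{r^2}{2}\tanh^2\frac{\alpha}{n}. \tag{3}
$$

*In particular, the ratio tends to $1-r^2/2$ as $n\to\infty$.*

Formula (3) agrees with the rational expression that Zhang and Cai obtain for the cokriging variance, and it accounts for the patterns in their Figure 1. When $r\ne0$, the efficiency of kriging decreases strictly with $n$, and it is closer to its limit when $\alpha$ is smaller. The distance from the limit is at most $r^2\alpha^2/(2n^2)$.

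To prove (3), divide each $Y_i$ by its standard deviation. This does not change the ratio, so we may take $\sigma_{11}=\sigma_{22}=1$ and $\sigma_{12}=r$. For a process $X$ and $h>0$, put

$$
D_hX=X(0)-\frac{X(-h)+X(h)}{2\cosh\alpha h}.
$$

If $|t|\ge h$, the distances from $t$ to the points $\pm h$ are $|t|-h$ and $|t|+h$, and so

$$
e^{-\alpha|t+h|}+e^{-\alpha|t-h|}=2\cosh(\alpha h)\,e^{-\alpha|t|}.
$$

Together with $1-e^{-\alpha h}/\cosh\alpha h=\tanh\alpha h$, this gives

$$
\operatorname{Cov}\bigl(D_hY_i,Y_j(t)\bigr)=
\begin{cases}
0,&|t|\ge h,\\
\sigma_{ij}\tanh\alpha h,&t=0.
\end{cases} \tag{4}
$$

Now let $h=1/n$. We claim that the kriging and cokriging errors are

$$
\hat\varepsilon=D_{2h}Y_1,\qquad
\tilde\varepsilon=D_{2h}(Y_1-rY_2)+rD_hY_2. \tag{5}
$$

Each is $Y_1(0)$ minus a linear combination of the permitted observations, since $Y_2(0)$ cancels in $\tilde\varepsilon$. Both are uncorrelated with $Y_1(s)$ for $s\in O_1$, by (4), since $|s|\ge2h$. It remains to check $\tilde\varepsilon$ against $Y_2(t)$ for $t\in O$. Its first term has covariance zero because, by (2), the process $Y_1-rY_2$ is uncorrelated with the whole process $Y_2$. Its second term has covariance zero by (4), since $|t|\ge h$. The orthogonality principle proves the claim.

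The mean squared errors are therefore the covariances of (5) with $Y_1(0)$, which we read from (4):

$$
E\hat\varepsilon^{\,2}=\tanh2\alpha h,\qquad
E\tilde\varepsilon^{\,2}=(1-r^2)\tanh2\alpha h+r^2\tanh\alpha h. \tag{6}
$$

Dividing, and using $\tanh x/\tanh2x=(1+\tanh^2x)/2$, gives (3). $\square$

Equation (6) also explains the constant. A fraction $1-r^2$ of the kriging variance comes from $Y_1-rY_2$, about which the additional sites say nothing. The remaining fraction $r^2$ comes from $Y_2$. That part is asymptotically halved, because the nearest observations of $Y_2$ are half as far away.

## References

Bachoc, F., Porcu, E., Bevilacqua, M., Furrer, R. and Faouzi, T. (2022). Asymptotically equivalent prediction in multivariate geostatistics. *Bernoulli* **28**(4). arXiv:2007.14684.

Chen, Z., Fan, J. and Wang, K. (2026). When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832.

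Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2022). Optimal designs for some bivariate cokriging models. *J. Statist. Plann. Inference* **221**. arXiv:2004.13967.

Du, J., Zhang, H. and Mandrekar, V. S. (2009). Fixed-domain asymptotic properties of tapered maximum likelihood estimators. *Ann. Statist.* **37** 3330–3361.

Genton, M. G. and Kleiber, W. (2015). Cross-covariance functions for multivariate geostatistics. *Statist. Sci.* **30** 147–163.

Kennedy, M. C. and O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. *Biometrika* **87** 1–13.

Le Gratiet, L. (2012). Recursive co-kriging model for design of computer experiments with multiple levels of fidelity with an application to hydrodynamic. arXiv:1210.0686.

Lim, C. Y. and Wu, W.-Y. (2022). Conditions on which cokriging does not do better than kriging. *J. Multivariate Anal.* **192**.

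Rivoirard, J. (2001). Which models for collocated cokriging? *Math. Geol.* **33** 117–131.

Velandia, D., Bachoc, F., Bevilacqua, M., Gendre, X. and Loubes, J.-M. (2017). Maximum likelihood estimation for a bivariate Gaussian process under fixed domain asymptotics. *Electron. J. Stat.* **11**. arXiv:1603.09059.

Wackernagel, H. (2003). *Multivariate Geostatistics: An Introduction with Applications*, 3rd ed. Springer, Berlin.

Zaytsev, A. and Burnaev, E. (2016). Minimax error of interpolation and optimal design of experiments for variable fidelity data. arXiv:1610.06731.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99** 250–261.

Zhang, H. and Cai, W. (2015). When doesn't cokriging outperform kriging? *Statist. Sci.* **30** 176–180. arXiv:1507.08403.
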